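# A Short Proof of the Error Bounds for Robust Covariance and Precision Matrix Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the entrywise Huber estimator of the covariance matrix of a heavy-tailed vector $\mathbf X\in\mathbb R^p$, based on $n$ i.i.d. observations. Zhu obtained tail bounds for its largest entrywise error by two different arguments, one for finite fourth moments and one for finite $(2+\delta)$th moments. We derive both bounds from one short lemma, with the same thresholds and with smaller constants and failure probabilities. The lemma compares Huber's estimator with an average of independent variables clipped to the fixed interval $[-1/2,3/2]$. It needs no bias estimate, variance estimate or equation for the deviation level. We also give a short proof of the resulting bounds for the robust CLIME estimator of the precision matrix. One hypothesis of the fourth moment theorem is misprinted in the source, and we show that it has to be corrected.

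## Contents

1. Introduction
2. Robust estimator
3. Main results
   - 3.1 Rates of convergence for robust covariance matrix
   - 3.2 Rates of convergence for RCLIME
4. Proofs of main results
5. Discussion

A. Appendix

## 1 Introduction

Many procedures in high-dimensional statistics need a covariance estimate that is accurate in every entry. With heavy tails, the sample covariance matrix cannot provide this when $p$ grows exponentially in $n$. A remedy is to estimate each first and second moment by Huber's method [1]. Zhu [2] showed that the largest entrywise error is then of order $(\log(p)/n)^{1/2}$ under fourth moments and $(\log(p)/n)^{\delta/(2+\delta)}$ under $(2+\delta)$th moments. Inserting this estimate into the CLIME program of Cai, Liu and Luo [3] gives a precision matrix estimator, called RCLIME. Closely related results are due to Avella-Medina, Battey, Fan and Li [4] and to Ke et al. [5].

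The main work is a deviation inequality for a single Huber estimator. For finite variance, the simplest proof we know is that of Catoni [6], adapted to Huber's score by Fan, Li and Wang [7] and followed in [2]. It places the score between two logarithmic envelopes and bounds its exponential moment at a trial location. This bound involves the second moment about the trial location, so the deviation level has to satisfy a quadratic inequality. For infinite variance, Chen et al. [8] carry out the same plan with modified envelopes, and the resulting equations have no explicit roots. Zhu [2] instead estimates the mean and variance of the shifted score and applies Bernstein's inequality. Other approaches bound the local curvature of the loss [9], or separate the bias of the population estimator from its fluctuations [10].

In this paper we remove the trial location before taking any expectation. At threshold 1, Huber's score at location $r$, plus $r$, is the observation clipped to $[r-1,r+1]$. For every $r\le 1/2$, this is at most the observation clipped to $[-1/2,3/2]$. One exponential moment of one bounded variable then covers all these deviation levels and both moment conditions.

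Several ingredients are borrowed. The connection between Huber's estimator and Winsorizing goes back to [1], and we combine monotonicity with the exponential Markov inequality as in [6]. Majorants centered at the true mean appear in van Parys and Zwart [11, Section 2.2], who construct optimal scores by convex duality. Rubtsov [12] uses related quadratic majorants, verified by computer, for an estimator with a fitted scale. Our contribution is the fixed clipping interval, which makes such a majorant immediate for Huber's own score. For RCLIME we follow the outline of [3, Theorem 6], but write the usual $l_1$ cone argument (see, e.g., [13]) as a single scalar inequality.

Section 2 defines the estimators. Section 3 states the results and compares them with those of [2]. Section 4 derives them from two lemmas, whose proofs are in the appendix. Section 5 discusses the scope of the simplification. No proof relies on a result from the references.

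## 2 Robust estimator

We first fix notation. For a matrix $\mathbf A=(a_{ij})$, put
$$\|\mathbf A\|_\infty=\max_{i,j}|a_{ij}|,\qquad \|\mathbf A\|_1=\sum_{i,j}|a_{ij}|,\qquad \|\mathbf A\|_{L_1}=\max_j\sum_i|a_{ij}|.$$
The spectral and Frobenius norms are $\|\mathbf A\|_2$ and $\|\mathbf A\|_F$. We write $[x]_u^v=\max\{u,\min\{x,v\}\}$ for $x$ clipped to $[u,v]$. It is nondecreasing in each of $x$, $u$ and $v$.

Huber's score with threshold $t>0$ is $\rho_t(x)=[x]_{-t}^{t}$. A *Huber estimator* for the sample $Y_1,\dots,Y_n$ is a solution $\hat\mu$ of
$$\sum_{k=1}^n\rho_t(Y_k-\hat\mu)=0. \tag{1}$$
Solutions exist by continuity. They need not be unique, and our results hold for every measurable choice.

Let $\mathbf X=(X_1,\dots,X_p)^T$, with $p\ge2$, have means $\mu_i$ and covariance matrix $\mathbf\Sigma=(\sigma_{ij})$. Put
$$\mu_{ij}=\mathbb EX_iX_j,\qquad m_k=\max_i\mathbb E|X_i|^k,\qquad L=\frac{\log p}{n}.$$
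Given $n$ independent copies of $\mathbf X$, let $\hat\mu_i$ be a Huber estimator for the copies of $X_i$, with threshold $t_i$. Let $\hat\mu_{ij}=\hat\mu_{ji}$ be one for the copies of $X_iX_j$, with threshold $t_{ij}$. A threshold chosen below can vanish only if its variable is zero almost surely. In that case we use the estimate $0$, which is exact. The robust covariance matrix is
$$\mathbf\Sigma_n=(\hat\sigma_{ij}),\qquad \hat\sigma_{ij}=\hat\mu_{ij}-\hat\mu_i\hat\mu_j. \tag{2}$$

To estimate $\mathbf\Omega=\mathbf\Sigma^{-1}=(\omega_{ij})$, let $\hat{\mathbf\Omega}_1=(\hat\omega^1_{ij})$ solve
$$\min_{\mathbf B\in\mathbb R^{p\times p}}\|\mathbf B\|_1\quad\text{subject to}\quad\|\mathbf\Sigma_n\mathbf B-\mathbf I\|_\infty\le\lambda_n. \tag{3}$$
The RCLIME estimator is $\hat{\mathbf\Omega}=(\hat\omega_{ij})$, where $\hat\omega_{ij}$ is whichever of $\hat\omega^1_{ij}$ and $\hat\omega^1_{ji}$ has the smaller absolute value. Ties may be broken in any way.

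## 3 Main results

Section 3.1 gives the covariance bounds under the two moment conditions, and Section 3.2 gives their consequences for RCLIME. Theorems 1–4 are numbered as in [2].

### 3.1 Rates of convergence for robust covariance matrix

We use the following conditions.

**(A1)** (Fourth moments) For some $0<\nu<\infty$ and all $i,j$, we have $\operatorname{var}(X_iX_j)\le\nu^2$ and $\operatorname{var}(X_i)\le\nu^2$.

**(A2)** ($(2+\delta)$th moments) For some $0<\delta<2$, we have $m_{2+\delta}<\infty$.

**Theorem 1.** *Suppose (A1) holds, $a>2$ and $aL\le1/4$. Take $t_i=t_{ij}=\nu/\sqrt{aL}$. With probability at least $1-3p^{2-a}$,*
$$\|\mathbf\Sigma_n-\mathbf\Sigma\|_\infty<\eta_1:=(2\nu+4m_1\nu+2\nu^2)\sqrt{aL}. \tag{4}$$

Theorem 1 of [2] uses the same thresholds and requires $aL\le1/8$. Its constant is $4\nu+8m_1\nu+8\nu^2$ and its failure probability is $10p^{2-a}$.

The second part of (A1) is printed in [2] as $\operatorname{var}(X_i)\le\nu$, although the proof there uses $\operatorname{var}(X_i)\le\nu^2$. For $\nu\ge1$, the printed condition implies ours. For $\nu<1$, the printed theorem can fail. The appendix gives a counterexample and shows that the rate $\sqrt L$ still holds under the printed condition.

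**Theorem 2.** *Suppose (A2) holds, and put $\theta=1+\delta/2$. Let $0<a_2\le1$, $a_4>2$ and $a_4L\le1/8$. Take*
$$t_i=\left(\frac{\mathbb EX_i^2}{a_4L}\right)^{1/2},\qquad t_{ij}=\left(\frac{\mathbb E|X_iX_j|^\theta}{a_2L}\right)^{1/\theta}.$$
*With probability at least $1-2p^{-1}-2p^{1-a_4}$,*
$$\|\mathbf\Sigma_n-\mathbf\Sigma\|_\infty\le\eta_2:=7\left(\frac{m_{2+\delta}}{a_2}\right)^{1/\theta}L^{1-1/\theta}+4m_1\sqrt{a_4m_2L}+4a_4m_2L. \tag{5}$$

This contains Theorem 2 of [2], whose bound is vacuous unless $m_{2+\delta}<\infty$. The thresholds there are the ones above with $a_2=8/D$, where $D=a_1-\delta2^{\theta}-2$ is required to satisfy $a_3:=2-2^{-\theta-1}D<0$. It follows that $a_1>D>8$, so $0<a_2<1$ and $a_1a_2>8$. The bound in [2] is (5) with the coefficients $7,4,4$ replaced by the larger coefficients $2a_1a_2,8,16$. Its failure probability, $2p^{-1}+2p^{a_3}+8p^{2-a_4}$, is also larger. We do not need its assumption that $L=o(1)$.

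### 3.2 Rates of convergence for RCLIME

For $0\le q<1$, with the convention $0^0=0$, consider the class
$$\mathcal U=\Big\{\mathbf\Omega\succ0:\ \|\mathbf\Omega\|_{L_1}\le M,\ \max_j\sum_i|\omega_{ij}|^q\le s_0(p)\Big\}.$$

**Theorem 3.** *In the setting of Theorem 1, let $\mathbf\Omega\in\mathcal U$ and $\lambda_n\ge M\eta_1$. With probability at least $1-3p^{2-a}$, the program (3) is feasible and*
$$\|\hat{\mathbf\Omega}-\mathbf\Omega\|_2\le2s_0(p)(2M\lambda_n)^{1-q}, \tag{6}$$
$$\|\hat{\mathbf\Omega}-\mathbf\Omega\|_\infty\le2M\lambda_n,\qquad \frac1p\|\hat{\mathbf\Omega}-\mathbf\Omega\|_F^2\le2s_0(p)(2M\lambda_n)^{2-q}. \tag{7}$$

**Theorem 4.** *In the setting of Theorem 2, let $\mathbf\Omega\in\mathcal U$ and $\lambda_n\ge M\eta_2$. With probability at least $1-2p^{-1}-2p^{1-a_4}$, the program (3) is feasible and (6) and (7) hold.*

The tuning parameters in Theorems 3 and 4 of [2] are, respectively,
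$$\lambda_n=M(4\nu+8m_1\nu+8\nu^2)\sqrt{aL},$$
$$\lambda_n=M\left\{a_1a_2(m_{2+\delta}/a_2)^{1/\theta}+8m_1\sqrt{a_4m_2}+16a_4m_2\right\}L^{1-1/\theta}.$$
In the second we read the exponent $1-1/(1+\delta)$, printed in the constant $C_3$ of [2], as the exponent $1-1/(1+\delta/2)$ of the bound from which that constant is derived.

Both choices satisfy our hypotheses, since $a_1a_2>8$ and $L\le\sqrt L\le L^{1-1/\theta}$. In both cases the spectral bound of [2] equals $2(1+2^{1-q}+3^{1-q})s_0(p)(4M\lambda_n)^{1-q}$, which exceeds (6). The bounds (7) also give the rates in part 1 of Theorem 6 of [2].

## 4 Proofs of main results

We use one probabilistic lemma and one deterministic lemma. The first serves for both covariance theorems.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent copies of a variable $Y$ with mean $\mu$, and let $\hat\mu$ solve (1). For $1\le\theta\le2$ and $0<r\le1/2$,*
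$$P(|\hat\mu-\mu|\ge rt)\le2e^{-n(r-b)},\qquad\text{where } b=2^{2-\theta}\,\frac{\mathbb E|Y-\mu|^\theta}{t^\theta}. \tag{8}$$

To pass from moments to covariances, suppose that $|\hat\mu_i-\mu_i|\le e_1$ and $|\hat\mu_{ij}-\mu_{ij}|\le e_2$ for all $i,j$. Expanding the product in (2) and using $|\mu_i|\le m_1$ gives
$$\|\mathbf\Sigma_n-\mathbf\Sigma\|_\infty\le e_2+2m_1e_1+e_1^2. \tag{9}$$

**Proof of Theorem 1.** Apply Lemma 1 to each $X_i$ and $X_iX_j$, with $\theta=2$ and $r=2aL\le1/2$. Here $b\le aL$, so each error is less than $2\nu\sqrt{aL}$ except with probability at most $2p^{-a}$. There are $p(p+3)/2\le 3p^2/2$ distinct estimators. A union bound and (9) give (4), because $4\nu^2aL\le2\nu^2\sqrt{aL}$. □

**Proof of Theorem 2.** For $X_i$, apply Lemma 1 with exponent $2$ and $r=2a_4L$. Here $b\le a_4L$. The error is therefore at most $e_1=2\sqrt{a_4m_2L}$, except with probability at most $2p^{-a_4}$.

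For $Y=X_iX_j$, apply Lemma 1 with exponent $\theta$ and $r=7L<7/16$. Since $\mathbb E|Y-\mathbb EY|^\theta\le2^\theta\mathbb E|Y|^\theta$, we have $b\le4a_2L\le4L$. By Cauchy–Schwarz, $\mathbb E|Y|^\theta\le m_{2+\delta}$. The error is therefore at most $e_2=7(m_{2+\delta}/a_2)^{1/\theta}L^{1-1/\theta}$, except with probability at most $2p^{-3}$. A union bound and (9) give (5). □

The second lemma transfers an entrywise covariance bound to RCLIME. It is a version of [3, Theorem 6] with smaller constants.

**Lemma 2.** *If $\mathbf\Omega\in\mathcal U$ and $M\|\mathbf\Sigma_n-\mathbf\Sigma\|_\infty\le\lambda_n$, then (3) is feasible, and (6) and (7) hold for every choice of its solution.*

**Proof of Theorems 3 and 4.** Apply Lemma 2 on the event (4) or the event (5), respectively. □

## 5 Discussion

The proof is short because the quantity $b$ in (8) does not depend on $r$. The deviation level for failure probability $2e^{-x}$ is simply $r=b+x/n$, provided that this is at most $1/2$. For finite variance, this removes the quadratic inequality from the argument of [6, 7], and the familiar bound $e^w\le1+w+w^2$ replaces the logarithmic envelopes. The larger saving is for infinite variance. There the separate analysis in [2], or the study of implicit roots in [8], is replaced by the fact that a minimum is at most a weighted geometric mean.

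We have not tried to optimize constants, and specially designed scores achieve better ones [6, 11]. As in [2], the thresholds depend on population moments. We do not treat the supplementary bounds in expectation for the ridge-modified estimator (Theorem 5 and part 2 of Theorem 6 in [2]).

## A Appendix

**Proof of Lemma 1.** By shifting and scaling, we may assume that $\mu=0$ and $t=1$. Put $W_k=[Y_k]_{-1/2}^{3/2}$ and $W=[Y]_{-1/2}^{3/2}$. If $\hat\mu\ge r$, then $\sum_k\rho_1(Y_k-r)\ge0$ by monotonicity. Since $r\le1/2$, this implies
$$nr\le\sum_k\{r+\rho_1(Y_k-r)\}=\sum_k[Y_k]_{r-1}^{r+1}\le\sum_kW_k. \tag{10}$$

Next, we have pointwise
$$e^W\le1+W+W^2\le1+Y+\min\{Y^2,2|Y|\}. \tag{11}$$
The first inequality holds because $|W|\le3/2$ and $j!\ge2\cdot3^{j-2}$ give $\sum_{j\ge2}|W|^j/j!\le W^2$. For the second, $W$ is at least as close as $Y$ to the vertex $-1/2$ of the parabola $x+x^2$, so $W+W^2\le Y+Y^2$. Also $W\le\max\{Y,0\}$ and $0<1+W<3$, so $W+W^2\le3\max\{Y,0\}\le Y+2|Y|$.

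The minimum in (11) is at most $(Y^2)^{\theta-1}(2|Y|)^{2-\theta}=2^{2-\theta}|Y|^\theta$. Hence $\mathbb Ee^W\le1+b\le e^b$. By (10), Markov's inequality and independence,
$$P(\hat\mu\ge r)\le e^{-nr}(\mathbb Ee^W)^n\le e^{-n(r-b)}.$$
Applying this to $-Y$ and $-\hat\mu$ bounds the other tail. □

**Proof of Lemma 2.** We use $\|\mathbf{AB}\|_\infty\le\|\mathbf A\|_\infty\|\mathbf B\|_{L_1}$ and, since $\mathbf\Omega$ is symmetric, $\|\mathbf{\Omega B}\|_\infty\le M\|\mathbf B\|_\infty$.

The identity $\mathbf\Sigma_n\mathbf\Omega-\mathbf I=(\mathbf\Sigma_n-\mathbf\Sigma)\mathbf\Omega$ shows that $\mathbf\Omega$ is feasible. The program (3) separates over columns, so
$$\sum_i|\hat\omega^1_{ij}|\le\sum_i|\omega_{ij}|\le M\quad\text{for every }j. \tag{12}$$
Consequently,
$$\|\hat{\mathbf\Omega}_1-\mathbf\Omega\|_\infty=\big\|\mathbf\Omega\{(\mathbf\Sigma-\mathbf\Sigma_n)\hat{\mathbf\Omega}_1+(\mathbf\Sigma_n\hat{\mathbf\Omega}_1-\mathbf I)\}\big\|_\infty\le2M\lambda_n=:\tau.$$
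The definition of $\hat{\mathbf\Omega}$ and the symmetry of $\mathbf\Omega$ now give
$$|\hat\omega_{ij}-\omega_{ij}|\le\tau,\qquad|\hat\omega_{ij}|\le|\hat\omega^1_{ij}|. \tag{13}$$

For real $x$ and $y$,
$$|x-y|\le|x|-|y|+2\min\{|y|,|x-y|\},$$
since either value of the minimum turns this into a triangle inequality. Take $x=\hat\omega_{ij}$ and $y=\omega_{ij}$, and sum over $i$. By (12) and (13), the terms $|x|-|y|$ have a nonpositive sum, and
$$\sum_i|\hat\omega_{ij}-\omega_{ij}|\le2\sum_i\min\{|\omega_{ij}|,\tau\}\le2s_0(p)\tau^{1-q}. \tag{14}$$
The entries of $\hat{\mathbf\Omega}^T$ also satisfy (13), so (14) holds for row sums too. The inequalities $\|\mathbf A\|_2^2\le\|\mathbf A\|_{L_1}\|\mathbf A^T\|_{L_1}$ and $\|\mathbf A\|_F^2\le p\|\mathbf A\|_\infty\|\mathbf A\|_{L_1}$ then yield (6) and (7). □

**The printed form of (A1).** This remark is not used in the proofs. It shows that Theorem 1 of [2] fails in general if $\operatorname{var}(X_i)\le\nu$ is taken literally.

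Let $p=2$, $a=10$ and $n=701$, so that $aL<0.01$. Put $s=\sqrt{aL}/10$. Let $X_1$ and $X_2$ be independent, each equal to $s$ with probability $3/4$ and to $-s$ otherwise. The printed condition holds with $\nu=s^2$, and all thresholds equal $s/10$.

With probability greater than $1/2$, a majority of the observations of $X_1$ equal $s$. The sum in (1) is then positive at every location up to $0.9s$, so $\hat\mu_1>0.9s$. Since $\hat\mu_{11}=s^2$, we get $\hat\sigma_{11}<0.19s^2$, whereas $\sigma_{11}=0.75s^2$. The error thus exceeds $0.56s^2$. The printed theorem would bound it by $(4+8s+8s^2)s^2\sqrt{aL}<0.41s^2$ with probability greater than $1-10\cdot2^{-8}>0.96$, a contradiction.

The rate is unaffected for fixed $\nu<1$. Under the printed condition and with the same thresholds, Lemma 1 applies to $X_i$ with $\theta=2$ and $b\le aL/\nu$. Take $r=(1+1/\nu)aL$, once this is at most $1/2$. Then (9) holds with $e_1=(1+\nu)\sqrt{aL}$ and $e_2=2\nu\sqrt{aL}$, with probability at least $1-3p^{2-a}$.
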